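\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Addr}{\operatorname{Addr}}
\newcommand{\alg}{\textnormal{CAP-SIGN}}

\title{Tamper-Proof Learning from Asynchronous\\ Directional Derivative Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for adversary-robust learning promise a stationary point, but they leave the adversary free to choose which one. We determine the cost of removing this freedom. Call a method \emph{tamper-proof} if no attack changes the distribution of its output by more than a prescribed amount in total variation. We consider smooth nonconvex objectives whose noisy partial derivatives come from $N$ asynchronous workers, of which $q<N/2$ are adversarial. In high dimension, with stationarity measured by the largest partial derivative, the optimal tamper-proof rate is $n^{-1/5}$ for first-order feedback and $n^{-1/7}$ for zeroth-order feedback, up to logarithms. The usual rates for stationarity alone are $n^{-1/4}$ and $n^{-1/6}$. A sign method, \alg{}, attains the new rates under arbitrary arrival orders and protects the law of the whole sequence of iterates. Every polynomially faster method can be steered with probability nearly $q/N$, as if it had handed the training to a random worker.
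\end{abstract}

\section{Introduction}

A parameter server that delegates derivative computations to many workers must expect some of them to lie. It would like training to proceed as if they had not. For nonconvex objectives, the available theory promises something weaker: the gradient becomes small despite the attack.

This weaker goal is well understood. Synchronous methods reach it by robust aggregation and by tracking workers over time \citep{allenzhu,karimireddy}, at the rate $n^{-1/4}$ that is optimal without adversaries \citep{arjevani}. Asynchronous robust methods use buffers \citep{yang}, weighted aggregation \citep{dahan}, or throttling \citep{otsuka}. Our starting point is FAR-SIGN, due to \citet{paul}, which needs only scalar derivative estimates along fixed directions. It converges almost surely to the set of stationary points. Its rates are arbitrarily close to $n^{-1/4}$ for first-order feedback and to $n^{-1/6}$ for zeroth-order feedback with independent evaluation noise.

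The analysis of FAR-SIGN also shows what such guarantees leave out. Its limiting dynamics are a differential inclusion in which the adversary is a free control. Honest workers force the objective down, and the adversary steers. For example, take $f(x)=(x_1-1)^2+\omega(x_2)$, where $\omega\ge0$ vanishes on $[-2,2]$. Run FAR-SIGN from the origin with coordinate directions, exact derivatives, $\operatorname{sign}(0)=0$, and stepsizes at most one. Honest workers never move $x_2$, so one adversarial worker can drive it to any value in $[-1,1]$. Equally good minimizers can behave very differently on other inputs, and known attacks exploit this latitude \citep{mhamdi,baruch,shumailov}.

We ask whether the adversary can be denied any say in the learned model, and at what cost. The \textbf{key highlights} follow; see also Table~\ref{tab}.

\begin{enumerate}
\item \textbf{Tamper-proof trajectories.} Under every attack, the iterates of our method \alg{} are close in total variation to a fixed Markov chain that involves no workers. With suitable parameters, every almost-sure property of that chain holds under attack.

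\item \textbf{Convergence rates.} With ordinary stochastic gradients, reaching $\E\|\nabla f\|_\infty\le\epsilon$ while limiting the adversary's influence to $\gamma$ takes
\[
\widetilde O\left(\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2(L\Delta)^{3/2}}{\gamma\,\epsilon^5}\right)
\]
rounds. Here $L$ is the smoothness, $\Delta$ the initial gap, and $\sigma^2$ the variance. Replies containing $m$ of the $d$ coordinates multiply this by $d/m$. For zeroth-order feedback the exponent $5$ becomes $7$.

\item \textbf{Matching lower bounds.} For fixed $N$ and high dimension, the dependence of the leading term on $\epsilon,\gamma,\sigma,L,\Delta,d,m$ is optimal up to logarithms, among all randomized algorithms.

\item \textbf{A sharp threshold.} Influence $q/N$ is available at the usual rates, by trusting one random worker. Any fixed smaller influence forces the slower rates.
\end{enumerate}

\begin{table}[t]
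\centering
\caption{\textbf{Comparison with robust nonconvex methods.} Only exponents are shown. Logarithms, arbitrarily small slack, and problem constants are omitted. The gradient norm is $\ell_2$ in the first row, $\ell_1$ in the second, and $\ell_\infty$ in the last two.}
\label{tab}
\medskip\small
\begin{tabular}{lcccc}
\toprule
Method & Asynchronous & Tamper-proof guarantee & First-order & Zeroth-order\\
\midrule
\citet{karimireddy} & no & no & $n^{-1/4}$ & --\\
\citet{paul} & yes & no & $n^{-1/4}$ & $n^{-1/6}$\\
\alg{} (Thm.~\ref{thm:rate}) & yes & yes & $n^{-1/5}$ & $n^{-1/7}$\\
Lower bound (Thm.~\ref{thm:lower}) & either & yes & $n^{-1/5}$ & $n^{-1/7}$\\
\bottomrule
\end{tabular}
\end{table}

To our knowledge this complexity question is new, but several ingredients are not. The definition follows the real-versus-ideal view of secure computation \citep{gmw} and the notion of influence in collective coin flipping \citep{benor}. It is related to perfect generalization \citep{cummings} and replicability \citep{ilps,bun}. Our inner loop is a capped version of the Gumbel racing sampler of \citet{chen}. The saving from stopping early against a random threshold appears in \citet{hopkins}. The accumulation of errors in squares is the principle behind Kakutani's theorem \citep{kakutani} and advanced composition \citep{drv}. The lower bound adapts the fingerprinting identity \citep{tardos,steinke,dssuv}, which \citet{bun} applied to perfect generalization with a fixed sample. The new parts of our argument are a fingerprinting bound for adaptively allocated samples, where the exponent changes, and a smooth objective that realizes it.

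\section{Problem Setup, Proposed \alg{} Algorithm, and Main Results}

\subsection{Problem Setup}

A server minimizes $f:\R^d\to\R$ with the help of $N$ workers. Each worker holds one query point at a time and receives a new one when it replies. Unmarked norms are Euclidean.

\begin{assumption}[\textbf{Objective function}]\label{a:f}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[\textbf{Feedback}]\label{a:noise}
An honest worker queried at $x$ draws a uniformly random set of $m$ coordinates. It reports this set and one number for each coordinate $i$ in it.
\begin{itemize}
\item \emph{First-order:} the number is $e_i^\top\widetilde\nabla f(x)$, where $\widetilde\nabla f(x)$ is unbiased and $\E\|\widetilde\nabla f(x)-\nabla f(x)\|^2\le\sigma^2$.
\item \emph{Zeroth-order:} the query includes a radius $\lambda>0$, and the number is $[\widehat f(x+\lambda e_i)-\widehat f(x-\lambda e_i)]/(2\lambda)$. Each evaluation is unbiased with variance at most $\sigma^2$.
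\end{itemize}
Each reply uses fresh noise, independent of the coordinate set, whose law depends only on the worker and the query. We take $\sigma>0$.
\end{assumption}

The case $m=1$ is the full-coordinate feedback of \citet{paul}. The first-order case $m=d$ is the usual stochastic gradient oracle.

\begin{assumption}[\textbf{Attack}]\label{a:adv}
An attack fixes a set $\cA$ of at most $q<N/2$ workers. It chooses their replies and the order of all arrivals. It knows $f$ and everything generated so far, including the server's random numbers, but not those still to be drawn. Every honest worker replies infinitely often.
\end{assumption}

We measure time in \emph{rounds}: consecutive minimal blocks of arrivals in which every honest worker replies. Rounds are used only for accounting. In the \emph{attack-free run}, all workers are honest and reply in cyclic order, so a round is $N$ replies.

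\begin{definition}
The \emph{influence} of an attack is the total variation distance between the laws of the output under that attack and in the attack-free run. An algorithm is \emph{$\gamma$-tamper-proof} if every attack has influence at most $\gamma$ on every instance.
\end{definition}

Thus no property of the learned model, whether or not the server can test it, becomes more likely by more than $\gamma$. Our bounds use
\[
\kappa=\frac{L\Delta}{\epsilon^2}\ge1,\qquad
V=\begin{cases}\sigma^2/\epsilon^2&\text{(first-order)},\\ \sigma^2L^2/\epsilon^4&\text{(zeroth-order)},\end{cases}\qquad
n_0=\frac dm V\kappa,\qquad n_\star=\frac dm V\kappa^{3/2}.
\]

\subsection{Proposed \alg{} Algorithm}

\alg{} (Capped Asynchronous Perturbed SIGN descent) takes stepsizes $\alpha_t>0$ and caps $\beta_t\in(0,1/12]$. Its moves lie in $\cU=\{\pm e_1,\dots,\pm e_d\}$. Put $\tau_t=L\alpha_t/(2\log 4d)$. With zeroth-order feedback, step $t$ uses the radius $\lambda=\alpha_t$.

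Let $g_t(x)$ be the vector of means of honest reports at $x$ in step $t$. It is either $\nabla f(x)$ or the vector of exact central differences, so
\begin{equation}\label{eq:bias}
\|g_t(x)-\nabla f(x)\|_\infty\le L\alpha_t/2.
\end{equation}
Each reported number has variance at most $\sigma_t^2$, where $\sigma_t=\sigma$ or $\sigma_t=\sigma/\alpha_t$, respectively. The \emph{reference chain} starts at $0$ and, at step $t$, moves from $x$ to $x+\alpha_tu$ with probability
\[
p_t(u\mid x)\propto\exp\bigl(-u^\top g_t(x)/\tau_t\bigr),\qquad u\in\cU.
\]
Algorithm~\ref{alg} simulates this chain. It uses the sample sizes
\[
k_{t,j}=\bigl\lceil 8\log(8^jNd/\beta_t^2)\bigr\rceil\cdot\bigl\lceil 4^{j+1}\sigma_t^2/\tau_t^2\bigr\rceil,\qquad j\ge1.
\]
The two factors are the number of blocks and the block size in a median of means.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
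\STATE Send $x_1=0$ to all workers.
\FOR{$t=1,2,\dots$}
\STATE Clear the stored reports. Draw independent standard Gumbel variables $(G_u)_{u\in\cU}$.
\REPEAT
\STATE \textbf{Receive:} take the next reply and send $x_t$ to its sender. Store the reply unless it answers a query from an earlier step.
\STATE \textbf{Estimate:} a worker reaches \emph{level $j$} once it has $k_{t,j}$ stored values for each coordinate. Its level-$j$ estimate is the coordinatewise median of means of the first $k_{t,j}$ values.
\STATE \textbf{Certify:} a level-$j$ estimate $y$ is \emph{certified} if at least $q+1$ workers, its owner included, have level-$j$ estimates within $2^{1-j}\tau_t$ of $y$ in $\ell_\infty$. Its \emph{scores} are $G_u-u^\top y/\tau_t$ for $u\in\cU$.
\UNTIL{for some $j$, a certified level-$j$ estimate has its top two scores more than $6\cdot2^{-j}$ apart, or has $2^{-j}\le\beta_t$}
\STATE \textbf{Move:} let $u_t$ maximize the scores of that estimate, and set $x_{t+1}=x_t+\alpha_tu_t$.
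\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Key features.}
The server has no data of its own and never waits for a particular worker: any $q+1$ honest workers can complete a step. Unlike FAR-SIGN, it does not move at every arrival. It collects evidence until the best perturbed move is clear, or until the resolution reaches the cap. Unless an honest estimate fails, the adversary can affect only the near-ties that reach the cap.

\subsection{Main Results: Tamper-Proofness, Convergence Rates, and Lower Bounds}

Assumptions~\ref{a:f}--\ref{a:adv} hold throughout.

\begin{theorem}[Tamper-proofness and almost-sure convergence]\label{thm:tv}
Under every attack, each step of \alg{} ends almost surely, and the following hold.
\begin{enumerate}
\item For every $T\le\infty$, the law of the first $T$ moves is within total variation distance $5(\sum_{t\le T}\beta_t^2)^{1/2}$ of their law under the reference chain.
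\item If $\sum_t\beta_t^2<\infty$, then $(x_t)$ lies almost surely in every set of trajectories that has probability one under the reference chain.
\item If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $\nabla f(x_t)\to0$ almost surely. If $f$ is also coercive, $(x_t)$ converges almost surely to the set of stationary points.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rates]\label{thm:rate}
Let $\gamma\in(0,1]$, $T=\lceil32\kappa\rceil$, $\alpha_t=\epsilon/(8L)$, and $\beta_t=\gamma/(12\sqrt T)$. Output a uniformly random iterate $\widehat x$ among $x_1,\dots,x_T$. This algorithm is $\gamma$-tamper-proof. Under every attack, $\E\|\nabla f(\widehat x)\|_\infty\le\epsilon$, and the expected number of rounds is
\[
O\left(\Bigl(\frac dm\kappa+\frac{n_\star}{\gamma}\log^2 4d\Bigr)\log\frac{2Nd\kappa}{\gamma}\right).
\]
\end{theorem}

\begin{remark}
No horizon is needed. Take $\alpha_t=1/(\sqrt t\log(t+1))$ and $\beta_t=\gamma\alpha_t/24$. Since $\sum_t\alpha_t^2<4$, all of Theorem~\ref{thm:tv} applies and the infinite trajectory is $\gamma$-tamper-proof. By Lemma~\ref{lem:descent}, the $\alpha_t$-weighted mean of $\E\|\nabla f(x_t)\|_\infty$ over $T$ steps is $\widetilde O(T^{-1/2})$. By Lemma~\ref{lem:cost}, these steps take $\widetilde O(T^{5/2})$ first-order or $\widetilde O(T^{7/2})$ zeroth-order rounds in expectation.
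\end{remark}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $1\le q<N/2$ and $0<\eta<q/N$. There are $c,C>0$, depending only on $N$ and $\eta$, with the following property in either feedback model. Suppose that, in the attack-free run on every instance, a randomized algorithm uses at most $n$ replies in expectation and achieves $\E\|\nabla f(\widehat x)\|_\infty\le\epsilon$. Assume $n\ge\max\{n_0,3\}$, $d\ge\kappa$, and $\min\{\kappa,V\}\ge C\log^6(nd)$. Put
\[
R=\frac{n_\star}{n\log^{13}(nd)}.
\]
\begin{enumerate}
\item On some instance, a single adversarial worker has influence at least $c\min\{1,R\}$.
\item If $R\ge C$, then on some instance there is a set of outputs that has probability at most $e^{-cR^2}$ in the attack-free run and at least $q/N-\eta$ under an attack.
\end{enumerate}
The objectives are twice continuously differentiable and coercive, the honest noise is Gaussian, and the attacks keep the cyclic order.
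\end{theorem}

\begin{remark}[Optimality]
Suppose the algorithm is $\gamma$-tamper-proof with $\gamma\le q/N-2\eta$. Part~2 bounds $R$ by a constant, and part~1 then gives $n=\widetilde\Omega(n_\star/\gamma)$. This matches Theorem~\ref{thm:rate}.

The constant $q/N$ cannot be improved. With $\beta_t=1/12$ and $V\ge1$, Lemmas~\ref{lem:cost} and~\ref{lem:descent} give accuracy $\epsilon$ in $\widetilde O(n_0)$ rounds. Run this version with $q=0$ on the replies of one uniformly chosen worker. The output law is unchanged whenever that worker is honest, so the influence is at most $q/N$.
\end{remark}

\begin{remark}[What the attack changes]
The events and tests in the proof depend only on a label of the output that is constant on connected components of $\{x:\|\nabla f(x)\|_\infty\le\epsilon\}$. So the adversary changes which component is reached. Each attacker holds a secret vector, and its replies, averaged over the secret, have exactly the honest distribution. The theorem also applies to algorithms that guarantee $\ell_1$ or $\ell_2$ stationarity, since those norms dominate $\ell_\infty$.
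\end{remark}

\section{Outline of Proofs of Main Results}

Complete proofs are in the appendices.

\subsection{Outline of Proofs of Theorems~\ref{thm:tv} and~\ref{thm:rate}}

\emph{Step 1 (One move).} A certified estimate is close to an honest one. The chosen move therefore maximizes the exact perturbed score up to $6\beta_t$. By the form of the Gumbel law, every move then keeps its reference probability up to a factor $e^{\pm6\beta_t}$, whatever the adversary does.

\emph{Step 2 (Many moves).} Squared Hellinger distances accumulate additively. So $T$ moves give the adversary influence $O(\beta\sqrt T)$.

\emph{Step 3 (Cost).} Resolution $r$ needs order $r^{-2}$ samples but is required only with probability $O(r)$. A move thus costs order $1/\beta$. Taking $\beta\asymp\gamma/\sqrt T$ gives total cost $T^{3/2}/\gamma$. Both savings matter. Without early stopping, or with a union bound in Step~2, the cost would be quadratic in $T$ and the first-order rate would be $n^{-1/6}$.

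\subsection{Outline of Proof of Theorem~\ref{thm:lower}}

\emph{Step 1 (A coin game).} A player samples $K$ Gaussian ``coins'' with means in $[-1,1]$ and outputs a sign for each. The sign must be correct when the mean is $\pm1$. Integration by parts shows that the signs correlate with the noise that was read.

\emph{Step 2 (Adaptive sampling).} With $M$ samples in all, most of this correlation comes from the first $k\asymp(M/K)^2$ samples of each coin from each worker. A worker can fix the sum of those noise terms in advance. Some worker thereby shifts a linear statistic of the output by order $\sqrt{K/k}\asymp K^{3/2}/M$ standard deviations.

\emph{Step 3 (Embedding).} We build an objective with $K=\widetilde\Theta(\kappa)$ tasks. A stationary point must contain one of two secret keys for each task. The coin of a task determines how strongly the gradient points to each key, and at $\pm1$ one key is invisible. An address register ensures that each point carries information about only one coin.

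\section{Conclusion and Future Work}

An honest majority is enough to make the law of the learned model nearly independent of the attack, even under adversarial asynchrony. This requirement changes the exponent of the optimal rate: its price is a factor $\sqrt{L\Delta}/(\gamma\epsilon)$, up to logarithms.

Our bounds match for the $\ell_\infty$ norm, random coordinates, fixed $N$, and $d\ge L\Delta/\epsilon^2$. The upper bound carries over to other norms with dimension-dependent constants. We have not determined the best such constants, the optimal exponent in fixed dimension, or the cost when the server chooses the directions.

\appendix

\section{Math Preliminary}

We use three standard facts.
\begin{itemize}
\item \emph{Median of means.} Split i.i.d.\ variables of variance at most $s^2$ into $\lceil8\log(1/\delta)\rceil$ blocks of size $\lceil4s^2/\rho^2\rceil$. By Chebyshev's and Hoeffding's inequalities, the median of the block means is within $\rho$ of the mean with probability at least $1-\delta$.

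\item \emph{Hellinger affinity.} For laws $P,Q$ on a finite set, put $\operatorname{aff}(P,Q)=\sum\sqrt{PQ}=1-\frac12\|\sqrt P-\sqrt Q\|^2$. Then $\mathrm{TV}(P,Q)^2\le\|\sqrt P-\sqrt Q\|^2\le2\,\mathrm{TV}(P,Q)$.

\item \emph{Almost supermartingales} \citep{rs}. Let $X_t,Y_t\ge0$ be adapted, with $\E[X_{t+1}\mid\cF_t]\le X_t-Y_t+z_t$ for summable constants $z_t\ge0$. Then almost surely $X_t$ converges and $\sum_tY_t<\infty$.
\end{itemize}

\begin{lemma}\label{lem:gumbel}
Let $s_u=r_u+G_u$ for $u\in\cU$, with fixed $r_u$ and independent standard Gumbel $G_u$. Put $p_u\propto e^{r_u}$ and $D_u=s_u-\max_{u'\ne u}s_{u'}$. For $a\ge0$,
\[
\P(D_u>a)\ge e^{-a}p_u,\qquad \P(D_u\ge-a)\le e^ap_u,\qquad \P(\max_uD_u\le a)\le a.
\]
Also $\E[\max_{u'}G_{u'}-G_u]=\log 2d$.
\end{lemma}

\begin{proof}
The Gumbel-max identity says $\P(D_u>0)=p_u$. Applying it after replacing $r_u$ by $r_u-a$ gives $\P(D_u>a)=e^{-a}p_u/(e^{-a}p_u+1-p_u)$ for every real $a$. This gives the first two bounds. For $a\ge0$ the events $\{D_u>a\}$ are disjoint, so their union has probability at least $e^{-a}\ge1-a$. Finally, $\max_uG_u-\log2d$ is standard Gumbel.
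\end{proof}

The next lemma lets a smooth objective contain arbitrary Boolean logic.

\begin{lemma}\label{lem:bool}
Let $\phi:\{0,1\}^r\to[-1,1]$. For $\vartheta\in\R^r$, put $\widetilde\phi(\vartheta)=\E\phi(B)$, where the bits $B_i$ are independent with $\P(B_i=1)=\sin^2\vartheta_i$. Then $\|\nabla\widetilde\phi\|\le2$ and $\|\nabla^2\widetilde\phi\|_{\rm op}\le6$, for every $r$.
\end{lemma}

\begin{proof}
Fix a unit vector $h$, and let $\psi(s)=\bigotimes_i(\cos(\vartheta_i+sh_i),\sin(\vartheta_i+sh_i))$. Then $\widetilde\phi(\vartheta+sh)=\psi(s)^\top\mathsf D\psi(s)$, where $\mathsf D$ is diagonal with the values of $\phi$ as entries. We have
\[
\psi(s)^\top\psi(s')=\prod_i\cos((s-s')h_i)=\E\cos((s-s')Z),
\]
where $Z=\sum_i\pm h_i$ has independent uniform signs. Differentiation gives $\|\psi\|=1$, $\|\psi'\|^2=\E Z^2=1$, and $\|\psi''\|^2=\E Z^4\le3$. So the first two derivatives of $\psi^\top\mathsf D\psi$ are at most $2$ and $2+2\sqrt3$ in absolute value.
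\end{proof}

\section{Proof of Tamper-Proofness and Convergence Rates (Theorems~\ref{thm:tv} and~\ref{thm:rate})}

\subsection{Properties of One Step}

Let $\cF_t$ be the full history before the Gumbel variables of step $t$ are drawn. In this subsection we condition on $\cF_t$ and drop the index $t$. Write $g=g_t(x_t)$ and $s_u=G_u-u^\top g/\tau$, and define $p_u,D_u$ as in Lemma~\ref{lem:gumbel}.

Give each honest worker an infinite i.i.d.\ list of replies at $x_t$, independent of the Gumbel variables. The schedule decides only how much of each list is read. So the honest estimates of every level are defined regardless of the attack. Let $\cB_j$ be the event that some honest level-$j$ estimate is more than $2^{-j}\tau$ from $g$ in $\ell_\infty$. The median-of-means bound and a union bound give
\begin{equation}\label{eq:bad}
\P(\cB_j\mid\text{all coordinate sets in the lists})\le\beta^28^{-j}.
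\end{equation}
Hence $\cB=\bigcup_{j\ge1}\cB_j$ has probability at most $\beta^2$.

\begin{lemma}[Cost]\label{lem:cost}
The expected number of rounds that step $t$ overlaps is
\[
O\left(\frac dm\Bigl(1+\frac{\sigma_t^2}{\beta_t\tau_t^2}\Bigr)\log\frac{Nd}{\beta_t}\right).
\]
\end{lemma}

\begin{proof}
Let $R_j$ be the largest number of replies that an honest worker needs to reach level $j$. It depends only on the coordinate sets. For integers $r\ge2k_jd/m$, Chernoff's bound gives $\P(R_j>r)\le Nd\,e^{-rm/(8d)}$. Since $k_j\ge8\log(Nd)$, we get $\E R_j=O(k_jd/m)$.

Let $J$ be the least $j$ with $2^{-j}\le\beta$. Let $j^*$ be the least $j\ge1$ such that $\cB_j$ fails and either $\max_uD_u>8\cdot2^{-j}$ or $j\ge J$. Once $q+1$ honest workers reach level $j^*$, their estimates are certified. Their scores are within $2^{-j^*}$ of $(s_u)$, so the stopping rule holds. Each honest worker has at most one stale reply. The step therefore overlaps at most $R_{j^*}+2$ rounds.

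For $j\ge2$, the event $j^*\ge j$ implies either $\cB_{j-1}$, or that $j\le J$ and $\max_uD_u\le16\cdot2^{-j}$. In particular $j^*<\infty$ almost surely. By \eqref{eq:bad} and Lemma~\ref{lem:gumbel},
\[
\E R_{j^*}\le\sum_{j\ge1}\E R_j\cdot\bigl(8^{1-j}+16\cdot2^{-j}\one_{\{j\le J\}}\bigr).
\]
Now use $k_j=O\bigl((1+4^j\sigma_t^2/\tau^2)(j+\log(Nd/\beta))\bigr)$ and $2^J<2/\beta$.
\end{proof}

\begin{lemma}[Law of the move]\label{lem:move}
Outside $\cB$, the chosen move satisfies $D_{u_t}\ge-6\beta$. Its conditional law $Q$ satisfies $\|\sqrt Q-\sqrt p\|\le5\beta$.
\end{lemma}

\begin{proof}
Among $q+1$ workers at least one is honest. Outside $\cB$, a certified level-$j$ estimate is therefore within $3\cdot2^{-j}\tau$ of $g$, and its scores are within $3\cdot2^{-j}$ of $(s_u)$. If its top two scores are more than $6\cdot2^{-j}$ apart, then $u_t$ maximizes $s_u$. If $2^{-j}\le\beta$, then $s_{u_t}\ge\max_us_u-6\beta$. This proves the first claim.

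Let $u'$ equal $u_t$ outside $\cB$ and the maximizer of $s_u$ on $\cB$. Let $Q'$ be its law. Since $D_{u'}\ge-6\beta$ always,
\[
\{D_u>6\beta\}\subseteq\{u'=u\}\subseteq\{D_u\ge-6\beta\}.
\]
Lemma~\ref{lem:gumbel} gives $e^{-6\beta}p\le Q'\le e^{6\beta}p$. As $\beta\le1/12$, we obtain $\|\sqrt{Q'}-\sqrt p\|\le e^{3\beta}-1\le3.5\beta$. Also $\mathrm{TV}(Q,Q')\le\beta^2$, so $\|\sqrt Q-\sqrt{Q'}\|\le\sqrt2\beta$. Add the two bounds.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
$\E[f(x_{t+1})\mid\cF_t]\le f(x_t)-\frac12\alpha_t\|\nabla f(x_t)\|_\infty+2L\alpha_t^2$.
\end{lemma}

\begin{proof}
Choose $u^*\in\cU$ with $g^\top u^*=-\|g\|_\infty$. Outside $\cB$ we have $s_{u_t}\ge s_{u^*}-6\beta$. So in all cases
\[
g^\top u_t\le-\|g\|_\infty+2\|g\|_\infty\one_\cB+\tau\bigl(\max_uG_u-G_{u^*}+6\beta\bigr).
\]
Taking expectations gives $\E\,g^\top u_t\le-\frac12\|g\|_\infty+\tau\log4d=-\frac12\|g\|_\infty+L\alpha/2$. By \eqref{eq:bias}, $\E\,\nabla f(x_t)^\top u_t\le-\frac12\|\nabla f(x_t)\|_\infty+\frac54L\alpha$. Substitute this into $f(x_{t+1})\le f(x_t)+\alpha\nabla f(x_t)^\top u_t+L\alpha^2/2$.
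\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}

Each step ends almost surely by Lemma~\ref{lem:cost}.

\emph{Part 1.} The law of $u_t$ given the earlier moves is an average of its laws given $\cF_t$. The law $p_t(\cdot\mid x_t)$ depends only on the earlier moves. Affinity is concave in each argument, so by Lemma~\ref{lem:move} these two laws have affinity at least $1-\frac{25}2\beta_t^2$. Summing out the moves from last to first shows that the two laws of $(u_1,\dots,u_T)$ have affinity at least
\[
\prod_{t\le T}\Bigl(1-\tfrac{25}2\beta_t^2\Bigr)\ge1-\tfrac{25}2\sum_{t\le T}\beta_t^2.
\]
This proves the claim for finite $T$. For $T=\infty$, approximate any event by cylinder events under the sum of the two laws.

\emph{Part 2.} Let $\mathcal E$ be a null event of the reference chain. Every finite sequence of moves has positive reference probability, so $\mathcal E$ remains null given any first $T$ moves. The argument of part~1 applies conditionally on those moves. It shows that $\mathcal E$ has probability at most $5(\sum_{t>T}\beta_t^2)^{1/2}$ under the attack. Let $T\to\infty$.

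\emph{Part 3.} Apply the Robbins--Siegmund theorem to $f(x_t)-\inf f$, using Lemma~\ref{lem:descent}. Almost surely, $f(x_t)$ converges and $\sum_t\alpha_t\|\nabla f(x_t)\|_\infty<\infty$. Fix $r>0$. If $\|\nabla f(x_t)\|_\infty\ge2r$, this norm stays at least $r$ until the subsequent stepsizes sum to more than $r/L$. The tail of the series from $t$ is then at least $r^2/L$. This can happen only finitely often, so $\nabla f(x_t)\to0$. If $f$ is coercive, $(x_t)$ is bounded and all its limit points are stationary. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

By Theorem~\ref{thm:tv}, the attacked run and the attack-free run are both within $5\gamma/12$ of the reference chain. So the influence is at most $\gamma$. Telescoping Lemma~\ref{lem:descent} with $\alpha=\epsilon/(8L)$ gives
\[
\E\|\nabla f(\widehat x)\|_\infty\le\frac{2\Delta}{\alpha T}+4L\alpha\le\epsilon.
\]
In both feedback models, $\sigma_t^2/\tau_t^2=O(V\log^24d)$. Summing Lemma~\ref{lem:cost} over the $T$ steps gives the number of rounds. \qed

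\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

\subsection{Fingerprinting under Adaptive Sampling}

Consider the following game with $K$ coins, $N$ workers, and noise level $\nu$. The means $\theta_v$ of the coins are independent. Each equals $1$ with probability $1/4$, equals $-1$ with probability $1/4$, and is otherwise uniform on $(-1,1)$. Put $I=\{v:|\theta_v|<1\}$.

For each coin $v$ and worker $w$ there is a tape with entries $X_{v,w,j}=\theta_v+\nu Z_{v,w,j}$, $j\ge1$, where the $Z$'s are independent standard normals. A randomized player repeatedly chooses a tape and reads its next entry. It stops after reading $n_{v,w}$ entries of tape $(v,w)$, and outputs $Y\in\{\pm1\}^K$. The output is \emph{valid} if $Y_v=\theta_v$ for every $v\notin I$.

For an integer $k\ge1$, define the \emph{secret} $\xi_w\in\R^K$ of worker $w$ as follows. If $v\in I$, let $\xi_{w,v}=k^{-1/2}\sum_{j\le k}Z_{v,w,j}$. Otherwise let $\xi_{w,v}$ be a new independent standard normal. The secrets are independent standard Gaussian vectors, independent of $\theta$. Put
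\[
\Phi_w=Y^\top\xi_w/\sqrt K.
\]
If $Y$ were independent of $\xi_w$, then $\Phi_w$ would have the law of a standard normal $\mathcal N$.

\begin{lemma}\label{lem:coins}
Let $K\ge N\ge3$, $\nu\ge1$, $M\ge K$, and $0<\eta_0\le1/100$. Suppose that $\E\sum_{v,w}n_{v,w}\le\nu^2M$ and that $Y$ is valid with probability at least $1-\eta_0$.
\begin{enumerate}
\item[(a)] There are $k$, $w$, and $\varphi:\R\to[0,1]$ with
\[
\E\varphi(\mathcal N)-\E\varphi(\Phi_w)\ge\frac{\min\{1,K^{3/2}/M\}}{3000N^{3/2}}.
\]
\item[(b)] Suppose also that $M\le K^{3/2}$ and $K\ge(2/\eta_0)^4$. Put $z=\eta_0K^{3/2}/(12NM)$. Then for some $k$,
\[
\P(\max_w\Phi_w\ge z)\ge1-16\eta_0-e^{-z^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the output correlates with the noise.}
Let $\mathcal T$ consist of the player's randomness and everything it read. Given $\mathcal T$, the means $\theta_v$ are independent. The law of $\theta_v$ is its prior weighted by $\mathcal L_v(\theta)=\prod\exp(-(X-\theta)^2/2\nu^2)$, where $X$ ranges over the entries read for coin $v$. Put
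\[
S_v=\frac{\mathcal L_v'(\theta_v)}{\mathcal L_v(\theta_v)}=\frac1\nu\sum_w\sum_{j\le n_{v,w}}Z_{v,w,j},\qquad
U_v=S_v\one_{\{v\in I\}}-\theta_v\one_{\{v\notin I\}}.
\]
Then $\E[U_v\mid\mathcal T]$ is proportional to
\[
\tfrac14\int_{-1}^1\mathcal L_v'(\theta)\,d\theta-\tfrac14\mathcal L_v(1)+\tfrac14\mathcal L_v(-1)=0.
\]
Given $\theta$, the decision to read an entry precedes its noise. So the martingale isometry gives $\E S_v^2=\nu^{-2}\E\sum_wn_{v,w}$. Since $Y$ is a function of $\mathcal T$,
\begin{equation}\label{eq:A}
\begin{gathered}
A:=\sum_{v\in I}Y_vS_v=\sum_{v\notin I}Y_v\theta_v+\sum_vY_vU_v,\\
\E\sum_vY_vU_v=0,\qquad \E\Bigl(\sum_vY_vU_v\Bigr)^2=\sum_v\E U_v^2\le M+K.
\end{gathered}
\end{equation}
The sum $\sum_{v\notin I}Y_v\theta_v$ equals the $\mathrm{Binomial}(K,1/2)$ variable $K-|I|$ when $Y$ is valid. Otherwise it differs from $K-|I|$ by at most $2K$.

\textbf{Step 2: late samples contribute little.}
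Put $\zeta=\nu\sqrt{K/k}$, and let
\[
A'=\frac1\nu\sum_{v\in I}Y_v\sum_w\sum_{k<j\le n_{v,w}}Z_{v,w,j}.
\]
The innermost sum vanishes unless $n_{v,w}>k$, and its second moment is at most $\E n_{v,w}$. By the Cauchy--Schwarz and Markov inequalities, its mean absolute value is at most $\E n_{v,w}/\sqrt k$. Hence
\begin{equation}\label{eq:late}
\E|A'|/K\le\zeta M/K^{3/2}.
\end{equation}
Given $(\mathcal T,\theta)$, the unread noise terms are still independent standard normals. So $\Phi_w$ is conditionally Gaussian, with mean $\mu_w$ and variance $\omega_w\le1$, where
\begin{equation}\label{eq:mu}
\sum_w\mu_w=\zeta\,\frac{A-A'}K,\qquad \E\sum_w(1-\omega_w)\le\frac{\nu^2M}{Kk}=\frac{\zeta^2M}{K^2}.
\end{equation}
For any $0<\zeta_0\le\sqrt K$, the choice $k=\lceil\nu^2K/\zeta_0^2\rceil$ gives $\zeta_0/\sqrt2\le\zeta\le\zeta_0$.

\textbf{Step 3: proof of (b).}
Take $\zeta_0=\eta_0K^{3/2}/M$. By \eqref{eq:A} and \eqref{eq:late},
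\[
\E\Bigl|\frac{A-A'}K-\frac12\Bigr|\le2\eta_0+\frac1{2\sqrt K}+\frac{\sqrt{M+K}}K+\eta_0\le3\eta_0+2K^{-1/4}\le4\eta_0.
\]
So $\sum_w\mu_w\ge\zeta/4$ with probability at least $1-16\eta_0$. In that case some $w$ has $\mu_w\ge\zeta/(4N)\ge2z$. For this $w$, the conditional probability that $\Phi_w<z$ is at most $e^{-z^2/2}$.

\textbf{Step 4: proof of (a).}
Take $\zeta_0=\frac1{100}\min\{1,K^{3/2}/M\}$. Let $a=N^{-1/2}$ and $\varphi(x)=e^{-(x+a)^2/2}$. Define
\[
\Psi(\mu)=\E\varphi(\mathcal N)-\E\varphi(\mu+\mathcal N)=\tfrac1{\sqrt2}\bigl(e^{-a^2/4}-e^{-(\mu+a)^2/4}\bigr).
\]
This function is convex on the interval $|\mu+a|\le\sqrt2$, which contains $0$. It has $\Psi(0)=0$ and $\varrho:=\Psi'(0)\in[a/4,1]$. If all $\mu_w$ lie in the interval, then $\sum_w\Psi(\mu_w)\ge\varrho\sum_w\mu_w$. Otherwise $\sum_w\Psi(\mu_w)\ge(1-e^{-1/2}-Na^2/4)/\sqrt2\ge0.1$.

The function $\min\{x,0.1\}$ is $1$-Lipschitz and at least $x-2.5x^2$. So in both cases
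\[
\sum_w\Psi(\mu_w)\ge\min\Bigl\{\varrho\zeta\frac{A-A'}K,\,0.1\Bigr\}\ge\varrho\zeta\Bigl(\frac AK-2.5\zeta\frac{A^2}{K^2}-\frac{|A'|}K\Bigr).
\]
By \eqref{eq:A}, $\E A\ge0.48K$ and $\E A^2\le4K^2+2M$. With \eqref{eq:late}, the last bracket has mean at least $0.48-0.15-0.01>0.3$.

Since $|\varphi''|\le1$, raising a Gaussian variance from $\omega_w$ to $1$ changes the mean of $\varphi$ by at most $(1-\omega_w)/2$. Using \eqref{eq:mu} and $K\ge N$,
\[
\sum_w\bigl(\E\varphi(\mathcal N)-\E\varphi(\Phi_w)\bigr)\ge0.3\varrho\zeta-\frac\zeta{200\sqrt K}\ge\frac{0.07\zeta}{\sqrt N}.
\]
The largest term is at least $1/N$ of this, which proves (a).
\end{proof}

\subsection{The Hard Objective}

Fix a nondecreasing $C^2$ function $\Gamma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Let $K=2^\ell$ with $1\le\ell\le b$ and $\ell+2Kb\le d$. Index the coins, which we now call \emph{tasks}, by $v\in\{\pm1\}^\ell$ in lexicographic order.

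A point $x\in\R^d$ consists of a register $p\in\R^\ell$, a block $z_{v,s}\in\R^b$ for each task $v$ and sign $s=\pm1$, and spare coordinates. Each block has a \emph{key} $a_{v,s}\in\{\pm1\}^b$. With $\tanh$ acting coordinatewise, define
\[
o_{v,s}=\frac1b\,a_{v,s}^\top\tanh z_{v,s},\qquad E_v(p)=\prod_{j\le\ell}\Gamma(v_jp_j),\qquad W(r)=\int_0^{|r|}\Gamma(r'-1)\,dr'.
\]
We call $o_{v,s}$ the \emph{overlap}. Take independent bits $B_{v,s}$ with $\P(B_{v,s}=1)=\sin^2\bigl(\frac\pi2\Gamma(4o_{v,s}-1)\bigr)$. Consider the first task $v$ with $B_{v,+}=B_{v,-}=0$, or the zero vector if there is none. Let $\Addr(x)\in[-1,1]^\ell$ be the expectation of this vector. For a large absolute constant $\Lambda$, put
\begin{align*}
F(x)={}&\underbrace{\Lambda^4b\sum_{i\le d}W(x_i)}_{\text{wall}}
-\underbrace{\Lambda^3b^2\sum_{v,s}\Gamma\bigl(2o_{v,s}-\tfrac14\bigr)}_{\text{reward}}\\
&-\underbrace{\Lambda^2b\,\Addr(x)^\top\tanh p}_{\text{address}}
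-\underbrace{\Lambda b\sum_{v,s}(1+s\theta_v)E_v(p)\,o_{v,s}}_{\text{hint}}.
\end{align*}
The address term pulls the register to the first unfinished task. The hint then pulls the blocks of that task toward their keys.

We have $F=F_0+\sum_v\theta_vH_v$, where $F_0$ does not depend on $\theta$ and $H_v=-\Lambda bE_v(p)(o_{v,+}-o_{v,-})$. Let $v(x)$ be the sign vector of $p$, counting zero as positive. At $x$, the function $E_v$ and its first two derivatives vanish unless $v=v(x)$. Let $\mathcal J(x)$ be the set of at most $3b$ coordinates in $p$, $z_{v(x),+}$, and $z_{v(x),-}$.

\begin{lemma}\label{lem:hard}
There are absolute constants $\Lambda$ and $C_1\ge3$ such that, for all keys and all $\theta\in[-1,1]^K$:
\begin{enumerate}
\item[(a)] $F$ is $C^2$ and coercive, $\|\nabla^2F\|_{\rm op}\le C_1b^2$, and $F(0)-\inf F\le C_1b^2K$. Also $|H_v|\le C_1b$ and $\|\nabla H_v\|\le C_1b^{3/2}$.
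\item[(b)] If $\|\nabla F(x)\|_\infty<1$, then no overlap lies in $[1/4,1/2]$, and every task has an overlap above $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Gamma$. Each overlap has partial derivatives $O(1/b)$, gradient norm $O(b^{-1/2})$, and Hessian norm $O(1/b)$. Different overlaps depend on disjoint blocks. By Lemma~\ref{lem:bool} and the chain rule, each coordinate of $\Addr$ has partial derivatives $O(1/b)$, and gradient and Hessian norms $O(1)$. Each $E_v$ has partial derivatives $O(1)$, gradient norm $O(\sqrt\ell)$, and Hessian norm $O(\ell)$.

(a) The Hessians of the wall and the reward are block diagonal. The address term is a sum of $\ell\le b$ products of functions with bounded values, gradients, and Hessians. At each point, only one task contributes to the hint. These facts give the Hessian bound and the bounds on $H_v$. The wall is nonnegative and coercive, the other terms are $O(\Lambda^3b^2K)$ in absolute value, and $F(0)=0$.

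(b) In each of four cases we find a coordinate along which $F$ decreases with slope at least $1$, provided $\Lambda$ is large.

\emph{Case 1: some $|x_i|\ge2$.} The wall has slope $\Lambda^4b$ in this coordinate, and the other terms have slope $O(\Lambda^3b)$.

From now on $x\in(-2,2)^d$, so $\tanh'\ge0.07$ at every coordinate. If $o_{v,s}\le1/2<\tanh1$, then some coordinate $j$ of that block has $a_{v,s}(j)z_{v,s}(j)<1$. Call moving it in the direction $a_{v,s}(j)$ a \emph{push}. A push increases $o_{v,s}$ at rate at least $0.07/b$. Its first-order effect on $F$ through the wall, the reward, and the hint is nonpositive in each case.

\emph{Case 2: some $o_{v,s}\in[1/4,1/2]$.} A push increases the reward at rate $\Omega(\Lambda^3b)$, because $\Gamma'$ is bounded below on $[1/4,3/4]$. It changes the address term at rate $O(\Lambda^2\ell)=O(\Lambda^2b)$.

Now suppose that no overlap lies in $[1/4,1/2]$, and that some task has both overlaps below $1/4$. Let $v$ be the first such task. All bits are deterministic near $x$, so $\Addr=v$ near $x$.

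\emph{Case 3: some $v_jp_j<1$.} Move $p_j$ in the direction $v_j$. The wall does not increase. The address term increases at rate at least $0.07\Lambda^2b$, and the hint changes at rate $O(\Lambda b)$.

\emph{Case 4: all $v_jp_j\ge1$.} Then $E_v(p)=1$. Choose $s$ with $1+s\theta_v\ge1$. A push in block $(v,s)$ leaves the address term unchanged and increases the hint at rate at least $0.07\Lambda$.
\end{proof}

\subsection{Completing the Proof}

Constants may now depend on $N$ and $\eta$.

\textbf{Step 1: the random instance.}
Put $\eta_0=\eta/50$, $\eta_1=\eta_0/3$, $\epsilon'=\epsilon/\eta_1$, and $b=\lceil C_2\log(nd)\rceil$, where $C_2$ is large. Let $K=2^\ell$ be the largest power of two not exceeding $\eta_1^2\kappa/(C_1^2b^4)$. Since $\kappa\le d$, we have $\ell\le b$ and $\ell+2Kb\le d$. For $C$ large in the theorem, $K\ge\max\{N,(2/\eta_0)^4\}$.

Draw $\theta$ as in the coin game, and draw independent uniform keys. Set
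\[
f(x)=\frac{C_1b^2\epsilon'^2}L\,F\Bigl(\frac{Lx}{C_1b^2\epsilon'}\Bigr).
\]
Overlaps, $v(x)$, and $\mathcal J(x)$ are evaluated at the rescaled point. By Lemma~\ref{lem:hard}(a), $f$ satisfies Assumption~\ref{a:f}. Moreover $\nabla f=\epsilon'\nabla F$, and $f=f_0+\sum_v\theta_vh_v$ with
\[
\|\nabla h_v\|\le C_1b^{3/2}\epsilon',\qquad |h_v|\le C_1^2b^3\epsilon'^2/L.
\]
The first-order noise consists of independent $N(0,\sigma^2/(3b))$ entries on $\mathcal J(x)$ and is zero elsewhere. The zeroth-order noise is an independent $N(0,\sigma^2)$ variable for each evaluation. Both satisfy Assumption~\ref{a:noise}.

Define the \emph{label} $Y(x)\in\{\pm1\}^K$ by $Y_v(x)=1$ if and only if $o_{v,+}>1/2$. By Lemma~\ref{lem:hard}(b), it is locally constant on $\{\|\nabla f\|_\infty<\epsilon'\}$.

\textbf{Step 2: the label of the output is valid.}
Call the block $(v,s)$ \emph{dead} if $\theta_v=-s$. Its hint coefficient is zero. Let $f^\circ$ be obtained from $f$ by replacing all dead overlaps by $0$. Then $f=f^\circ$ near every point at which all dead overlaps are below $1/8$.

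Run the algorithm without attack on $f^\circ$ for at most $n/\eta_1$ replies, with the same noise rule. This run is independent of the dead keys, given $\theta$ and the other keys. Including its output, it involves at most $2dn/\eta_1+1$ points. By Hoeffding's inequality, the probability that some dead overlap reaches $1/8$ at one of these points is at most
\[
K(2dn/\eta_1+1)e^{-b/128}\le\eta_1,
\]
for $C_2$ large. Otherwise the runs on $f$ and $f^\circ$, coupled through the same randomness, agree up to the truncation.

By Markov's inequality, the run on $f$ exceeds the truncation with probability at most $\eta_1$. Likewise, $\|\nabla f(\widehat x)\|_\infty\ge\epsilon'$ with probability at most $\eta_1$. Outside these three events, every task has an overlap above $1/2$ at $\widehat x$, and no dead block does. Then $Y_v(\widehat x)=\theta_v$ whenever $|\theta_v|=1$. So $Y(\widehat x)$ is valid with probability at least $1-\eta_0$.

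\textbf{Step 3: simulation by the coin game.}
Put $\nu^2=c_2V/b^6$. For a small constant $c_2\le1$, we have $\nu\|\nabla h_v\|\le\sigma/\sqrt{3b}$ in the first-order model and $\nu|h_v|\le\sigma$ in the zeroth-order model. For $C$ large, $\nu\ge1$. A player who knows the keys, but not $\theta$, can produce the reply of worker $w$ at $x$ as follows. It first draws the coordinate set.

\emph{First-order.} If the set misses $\mathcal J(x)$, the reply consists of entries of $\nabla f_0(x)$. Otherwise the player reads the next entry $X$ of tape $(v,w)$, where $v=v(x)$. It reports entries of $\nabla f_0(x)+X\nabla h_v(x)$ plus an independent centered Gaussian vector with covariance
\[
\frac{\sigma^2}{3b}I_{\mathcal J(x)}-\nu^2\nabla h_v(x)\nabla h_v(x)^\top\succeq0.
\]

\emph{Zeroth-order.} For $i\notin\mathcal J(x)$, the difference $f(x+\lambda e_i)-f(x-\lambda e_i)$ does not depend on $\theta$, for any $\lambda$. No entry is read. For $i\in\mathcal J(x)$, consider each of the two points $x'=x\pm\lambda e_i$, with $v=v(x')$. The player reads the next entry $X$ of tape $(v,w)$. It uses $f_0(x')+Xh_v(x')$ plus independent $N(0,\sigma^2-\nu^2h_v(x')^2)$ noise as the evaluation.

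These replies have exactly the honest law. Each reads at most $6bm/d$ entries in conditional expectation. So the player that runs the algorithm and outputs $Y(\widehat x)$ satisfies the hypotheses of Lemma~\ref{lem:coins} with
\[
M=\frac{6bmn}{d\nu^2}.
\]
Indeed, $n\ge n_0$ gives $M\ge\kappa\ge K$. Since $K\asymp\kappa/b^4$,
\begin{equation}\label{eq:R}
\frac{K^{3/2}}M\asymp\frac{\kappa^{3/2}}{b^6}\cdot\frac{dV}{b^7mn}\asymp R.
\end{equation}

\textbf{Step 4: the attack.}
Fix an instance, a set $\cA$, and vectors $(\xi_w)_{w\in\cA}$. In the attack, each $w\in\cA$ draws its tapes from their conditional law given that its secret is $\xi_w$. It then replies by the rule of Step~3.

Now average over the random instance and over independent standard Gaussian secrets. The attacked run, together with the secrets, then has exactly the law analysed in Lemma~\ref{lem:coins}. In particular, it stops almost surely for almost every secret. In the attack-free run, the output is independent of the same secrets, so $Y(\widehat x)^\top\xi_w/\sqrt K$ is standard normal.

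For part~1, take $k,w,\varphi$ from Lemma~\ref{lem:coins}(a), and let $\cA=\{w\}$. Consider the $[0,1]$-valued test $\varphi(Y(\widehat x)^\top\xi_w/\sqrt K)$. By \eqref{eq:R}, its means in the two runs differ on average by at least $c\min\{1,R\}$. So they differ by this much for some fixed instance and secret. The total variation distance is at least as large.

For part~2, $R\ge C$ and \eqref{eq:R} give $M\le K^{3/2}$. Take $k$ and $z\asymp R$ from Lemma~\ref{lem:coins}(b). Let $\cA$ be an independent, uniformly random set of $q$ workers, and put
\[
\mathcal E=\Bigl\{x:\max_{w\in\cA}Y(x)^\top\xi_w\ge z\sqrt K\Bigr\}.
\]
Let $P_1$ and $P_0$ be the probabilities that $\widehat x\in\mathcal E$ with and without the attack, given the instance, $\cA$, and its secrets. In the coin game, $\cA$ contains the worker with the largest $\Phi_w$ with probability $q/N$, independently of the game. Hence
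\[
\E P_1\ge\frac qN-16\eta_0-e^{-z^2/2},\qquad \E P_0\le qe^{-z^2/2}.
\]
For $C$ large, it follows that
\[
\E\bigl[P_1-e^{z^2/4}P_0\bigr]\ge\frac qN-16\eta_0-(q+1)e^{-z^2/4}\ge\frac qN-\eta>0.
\]
So some instance, set $\cA$, and secrets satisfy $P_1-e^{z^2/4}P_0\ge q/N-\eta$. For these, $P_1\ge q/N-\eta$ and $P_0\le e^{-z^2/4}\le e^{-cR^2}$. \qed

\end{document}
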